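# A Conditional Worst-Case Lower Bound for Clause Reduction by Branching in (1, 2)-QSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin's algorithm for (1, 2)-QSAT uses transformation rules and branching to lower the number of clauses. We determine how far any such method can lower it, up to logarithmic factors and under a complexity assumption. Fix $0<\tau<1$ and $\delta>0$. Consider a deterministic procedure that, in time $2^{O(n^{1-\delta})}$, replaces a formula on $n$ variables by $2^{O(n^\tau)}$ formulas that are all true exactly when the input is true. We prove that it cannot guarantee outputs of $o(n^{3-2\tau})$ bits each, unless unsatisfiability of 3-CNF formulas with $N$ clauses has nondeterministic circuits of size $2^{O(N^{1-\varepsilon})}$ for some $\varepsilon>0$. We also give, unconditionally, a procedure that only deletes clauses and reaches $O(n^{3-2\tau}\log^2 n)$ clauses in time $2^{O(n^\tau)}$.

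## 1 Introduction

(1, 2)-QSAT asks whether a formula $\forall X\exists Y\varphi$ is true, where every clause of $\varphi$ has one universal and two existential literals. The problem is coNP-complete [4]. Yin [18] solves it in time about $1.4142^m$, where $m$ is the number of clauses. His algorithm removes clauses by transformation rules and then branches into subproblems, all of which must be true.

The base 1.4142 is no longer a barrier. The problem has a routine linear-size reduction to 3-SAT (Section 2), and 3-SAT on $N$ variables can now be solved in time $2^{O(N\log\log N/\sqrt{\log N})}$; see [12]. So time $2^{o(m)}$ suffices. However, a formula on $n$ variables can have $\Theta(n^3)$ clauses, and the value of a bound in $m$ depends on how small $m$ can be made. This leaves the question behind Yin's method: how many clauses can the best rules remove with a given number of branches?

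The closest lower bounds concern kernels. Building on Fortnow and Santhanam [7], Dell and van Melkebeek [5] showed that 3-SAT cannot be compressed to $O(n^{3-\varepsilon})$ bits in polynomial time unless NP ⊆ coNP/poly. Their bound is on the total output length, so it says nothing about the size of a branch once $n^3$ branches are allowed. Later lower bounds for kernels with several outputs [3, 17] also concern polynomial time. On the positive side, the sparsification lemma [10] trades branches for clauses in $k$-SAT. Eriksson et al. [6] reduce quantified formulas of bounded clause length to instances of size exponential in the number of existential variables. We know of no lower bound for arbitrary procedures with superpolynomially many branches.

In this paper we prove one, and show that it is nearly attained. It assumes a nonuniform, co-nondeterministic form of the Satisfiability Hypothesis [15], stated in Section 3 as NSH. Under NSH, a deterministic procedure with running time $2^{O(n^{1-\delta})}$ and $2^{O(n^\tau)}$ branches, all of which must be true, cannot guarantee branches of $o(n^{3-2\tau})$ bits (Theorem 2). Its rules are otherwise unrestricted. Conversely, for $1\le t\le n_2$, a formula with $n_2$ existential variables can be split into $n_2^{O(t)}$ subformulas with at most $16n_2^3/t^2$ clauses each, however many universal variables it has (Theorem 4). We also express both results in terms of branching numbers, the measure used in [18].

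The lower bound starts from an idea of Harnik and Naor [9]: if a table is read at a hidden address, two tables with the same compressed form agree there. Such collisions serve as certificates against single-output kernels in [19]. With many branches, each address could be handled by its own branch. We therefore read many tables at once and recover a hidden assignment prefix by prefix, in the manner of [8]. The upper bound adapts the container method [2, 11, 13] from independent sets to shortest consistently labelled paths.

## 2 Basic Concepts

A *(1, 2)-formula* is $F=\forall X\exists Y\varphi$, where $\varphi$ is a set of clauses $(\neg\lambda\vee a\vee b)$. Here $a$ and $b$ are literals of two different variables of $Y$, and $\lambda$ is a literal over $X$, called the *label* of the clause. The clause constrains $Y$ exactly when its label is true. We write $n$ for the number of variables, $n_2$ for $|Y|$ and $m$ for the number of clauses. A *subformula* is obtained by deleting clauses, so subformulas of a true formula are true. Logarithms are binary, and $[r]=\{1,\dots,r\}$.

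The *implication graph* of $F$ has the literals over $Y$ as vertices. The clause above gives the arcs $(\neg a,b,\lambda)$ and $(\neg b,a,\lambda)$, written as (tail, head, label). A 2-CNF formula is unsatisfiable if and only if some literal and its negation reach each other in its implication graph [1]. Hence $F$ is false if and only if it has a *witness*: a path from some literal $y$ to $\neg y$ and a path from $\neg y$ to $y$, whose labels together contain no complementary pair.

This gives the reduction mentioned in the introduction. Guess an assignment to $X$, the literal $y$, and two sets of arcs with true labels. For each set, check that all in-degrees and out-degrees are at most one, that the start is left but not entered, and that every entered vertex other than the end is left. These checks form a circuit of size $O(m)$.

An *affine Toeplitz map* is a map $w\mapsto Hw+b$ over GF(2), where $H$ is a Toeplitz matrix. We use three standard facts.

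**(H1)** A random affine Toeplitz map has uniform, pairwise independent values.

**(H2)** Such a map with $O(\nu)$ inputs and outputs has a circuit of size $O(\nu\log^2\nu)$, by fast polynomial multiplication [14].

**(H3)** Let $\emptyset\ne S\subseteq\{0,1\}^\nu$. Choose $j\in\{2,\dots,\nu+1\}$ and then an affine Toeplitz map $f:\{0,1\}^\nu\to\{0,1\}^j$, both uniformly. With probability at least $1/(8\nu)$, exactly one $w\in S$ has $f(w)=0$. This is the isolation lemma [16], which needs only (H1).

## 3 Measuring a Branching Algorithm

Fix any set of bit strings and call its members *false*. The main example is the set of codes of false quantified formulas. A *splitting* of $F$ is a list of strings, called *branches*, such that $F$ is false if and only if some branch is false. A *splitting procedure* is a deterministic algorithm that outputs a splitting of each (1, 2)-formula.

A *branching algorithm* is a deterministic algorithm that builds a tree as follows. Every node carries a quantified CNF formula with at most three literals per clause. In polynomial time, the algorithm either decides this formula or computes its children. Each child has fewer clauses than its parent, and the parent is true if and only if all its children are true. Yin's algorithm has this form.

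If the children of a node lose $r_1,\dots,r_j$ clauses, its *branching number* is the positive solution $\beta$ of $\sum_i\beta^{-r_i}=1$. By induction, a tree with $m$ clauses at the root and all branching numbers at most $\beta$ has at most $\beta^m$ leaves.

If we stop expanding the tree at any point, its leaves form a splitting; decided leaves are replaced by formulas of constant size. After its variables are renumbered, a formula with $m'$ clauses takes $O(m'\log m')$ bits. Thus a lower bound in bits gives one in clauses, at the cost of a logarithm.

Some assumption is needed, since one branch of constant size suffices if P = NP. A nondeterministic circuit accepts an input if some setting of its auxiliary inputs makes it output 1.

**Hypothesis NSH.** For no $\varepsilon>0$ is the set of unsatisfiable 3-CNF formulas with $N$ clauses recognized by nondeterministic circuits of size $2^{O(N^{1-\varepsilon})}$.

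NSH implies both the Satisfiability Hypothesis and NP ⊄ coNP/poly. The algorithms described in [12] do not contradict it, because their exponent is $N^{1-o(1)}$.

## 4 Lookup Formulas

This section constructs the hard formulas. Let $\ell\ge1$, let $r\ge2$ be a power of two, and put
$$T=r^3,\qquad d=3\ell\log r,\qquad M=T^\ell=2^d.$$
A *cell* is an element $(i,a,b,c)$ of $[\ell]\times[r]^3$, and $i$ is its *block*. A *table* is a set of cells. An *address* is a set containing exactly one cell from each block. We identify the $M$ addresses with $\{0,1\}^d$.

A *lookup circuit* $C$ reads a string $w$, accepts or rejects it, and also outputs an address $z(w)$. Circuits have fan-in two, and their size includes inputs and outputs.

**Lemma 1.** There is a constant $\kappa_0\ge1$ with the following property. Given a lookup circuit $C$ of size at most $g$ and a table $A$, one can build in polynomial time a (1, 2)-formula $F(C,A)$ that is false if and only if $C$ accepts some $w$ with $z(w)\subseteq A$. It has at most $\kappa_0(g+\ell r)$ variables and at most $|A|+\kappa_0(g+\ell r)$ clauses.

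*Proof.* Attach a decoder with $O(r)$ gates to each of the $3\ell$ coordinates of the address. This gives wires $\alpha^1_{i,a},\alpha^2_{i,b},\alpha^3_{i,c}$. When the address contains $(i,a,b,c)$, these three are the only true decoder outputs of block $i$.

Take one universal variable for each input and gate, and let $o$ be the one that signals acceptance. Let $D_1,\dots,D_J$ be the usual clauses, of length at most three, stating that every gate has the right value. Then $J=O(g+\ell r)$.

The existential variables are $p_0,\dots,p_{J+\ell}$, $p_*$, and $u_{i,a},v_{i,b}$ for $i\in[\ell]$ and $a,b\in[r]$. Write $u\xrightarrow{\lambda}v$ for the clause $(\neg\lambda\vee\neg u\vee v)$. The formula has the following clauses.

(1) $p_{j-1}\xrightarrow{\lambda}p_j$, for each $j\in[J]$ and each literal $\lambda$ of $D_j$.

(2) $p_{J+i-1}\xrightarrow{\alpha^1_{i,a}}u_{i,a}$ and $v_{i,b}\xrightarrow{\alpha^2_{i,b}}p_{J+i}$, for all $i,a,b$.

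(3) $u_{i,a}\xrightarrow{\alpha^3_{i,c}}v_{i,b}$, for each $(i,a,b,c)\in A$.

(4) $(\neg o\vee p_0\vee p_*)$, $(\neg o\vee p_0\vee\neg p_*)$, $(\neg o\vee\neg p_{J+\ell}\vee p_*)$ and $(\neg o\vee\neg p_{J+\ell}\vee\neg p_*)$.

Fix the universal variables. If $o$ is false, setting all existential variables to false satisfies every clause. If $o$ is true, (4) makes $p_0$ true and $p_{J+\ell}$ false. The formula is then unsatisfiable exactly when implications with true labels lead from $p_0$ to $p_{J+\ell}$.

Such a chain passes through all the $p_j$ in order. It reaches $p_J$ exactly when all $D_j$ hold, that is, when the universal variables describe the computation of $C$ on some $w$. It then continues to $p_{J+\ell}$ exactly when $z(w)\subseteq A$. □

## 5 Algorithm V for Certifying Unsatisfiability

In this section we turn a splitting with short branches into proofs of unsatisfiability. Fix positive integers $g,s,B,D$ with
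$$16\,(s+\ell)\,B^{1/\ell}\le \ell T. \tag{1}$$
Suppose that a circuit $R$ of size $D$ splits every $F(C,A)$, for $C$ of size at most $g$, into at most $B$ branches, each shorter than $s$ bits. For a given $C$, let $R(A)$ be the set of branches of $F(C,A)$.

A colouring $\chi$ of the cells with 0 and 1 defines, for each $\sigma\in\{0,1\}^\ell$, the table
$$A_\sigma=\{(i,a,b,c):\chi(i,a,b,c)=\sigma_i\}.$$
Every address is contained in exactly one $A_\sigma$.

A *certificate* for $C$ consists of a colouring and, for each $\sigma$ and each $y\in R(A_\sigma)$, at most $\ell T$ tables $A$ with $y\in R(A)$. Let $S_{\sigma,y}$ be the intersection of these tables with $A_\sigma$. The *surviving set* $Z$ of the certificate consists of the addresses contained in some $S_{\sigma,y}$. By running $R$, we can check a certificate and compute $Z$ in time polynomial in $D$, $M$ and $g$.

**Lemma 2.** Let $C$ be a lookup circuit of size at most $g$.

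(a) If $C$ accepts exactly one input $w$, then $z(w)\in Z$ for every certificate.

(b) Some certificate has $|Z|\le M/8$.

*Proof.* (a) By Lemma 1, $F(C,A)$ is false if and only if $z(w)\subseteq A$. Choose $\sigma$ with $z(w)\subseteq A_\sigma$. Then some $y\in R(A_\sigma)$ is false. For every table $A$ with $y\in R(A)$, the formula $F(C,A)$ is therefore false, so $z(w)\subseteq A$. Hence $z(w)\subseteq S_{\sigma,y}$.

(b) For each string $y$ that is a branch for some table, define
$$\mathrm{Fix}(y)=\bigcap\{A:y\in R(A)\}.$$
There are fewer than $2^s$ such strings, and these sets do not depend on $\chi$.

Choose $\chi$ uniformly at random. Each $A_\sigma$ is then a uniformly random table. If $|\mathrm{Fix}(y)|\ge s+\ell$, the probability that $\mathrm{Fix}(y)\subseteq A_\sigma$ is at most $2^{-s-\ell}$. By a union bound over $y$ and $\sigma$, some colouring avoids all these events. Fix such a colouring. Every $y\in R(A_\sigma)$ has $\mathrm{Fix}(y)\subseteq A_\sigma$, and so $|\mathrm{Fix}(y)|<s+\ell$.

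For each cell outside $\mathrm{Fix}(y)$, include in the certificate a table that omits this cell and has $y$ as a branch. Then $S_{\sigma,y}=\mathrm{Fix}(y)$. By the inequality of arithmetic and geometric means and by (1), the number of addresses in this set is at most
$$\left(\frac{s+\ell}{\ell}\right)^{\ell}\le\frac{M}{16^\ell B}.$$
There are at most $2^\ell B$ pairs $(\sigma,y)$. Therefore $|Z|\le M/8^\ell\le M/8$. □

Algorithm V, shown in Figure 1, is nondeterministic. Its input is a circuit $\Gamma$ with $\nu$ inputs. It maintains a set $K$ of candidate prefixes of a satisfying assignment and uses Lemma 2 to keep $K$ small.

---
*Algorithm* V($\Gamma$)

1. $K:=\{\text{the empty string}\}$.
2. **For** $i=1,\dots,\nu$:
   - (1) Replace $K$ by $K\times\{0,1\}$.
   - (2) Guess an affine Toeplitz map $h:\{0,1\}^i\to\{0,1\}^d$. Let $C$ accept the same inputs as $\Gamma$, with address $z(w)=h(w_1\dots w_i)$.
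   - (3) Guess a certificate for $C$. **If** it is invalid, **then reject**. Otherwise compute its surviving set $Z$.
   - (4) $K:=\{x\in K:h(x)\in Z\}$. **If** $|K|>M$, **then reject**.
3. **Accept** if and only if $\Gamma$ accepts no member of $K$.
---

**Fig. 1.** Algorithm V.

**Lemma 3.** Suppose that all circuits $C$ in line 2(2) have size at most $g$. If $\Gamma$ accepts exactly one input, every run of V rejects. If $\Gamma$ accepts no input, some run of V accepts.

*Proof.* Let $w$ be the only accepted input. By Lemma 2(a) and induction, $w_1\dots w_i\in K$ after round $i$. A run that reaches line 3 thus has $w\in K$ and rejects.

Now let $\Gamma$ accept nothing. It suffices to find guesses that keep $|K|\le M$. After line 2(1) we have $|K|\le2M$. Let $K_z=\{x\in K:h(x)=z\}$. By (H1), the expectation of $\sum_z|K_z|^2$ over a random $h$ is at most $|K|+|K|^2/M\le6M$. Guess an $h$ for which the sum is at most $6M$. Then guess the certificate from Lemma 2(b). By the Cauchy–Schwarz inequality, the new set $K$ has size
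$$\sum_{z\in Z}|K_z|\le\sqrt{|Z|\cdot6M}\le\sqrt{6/8}\,M<M.$$
This holds for every $Z$ of size at most $M/8$, so it does not matter that $Z$ depends on $h$. □

## 6 Complexity Analysis

We now choose the parameters. The first theorem uses no hypothesis.

**Theorem 1.** There is a constant $\kappa>0$ with the following property. Let $n,\ell,s,B,D$ be positive integers with
$$(s+\ell)\,B^{1/\ell}\le\kappa\,n^3/\ell^2. \tag{2}$$
Suppose that a circuit of size $D$ splits every (1, 2)-formula with at most $n$ variables and at most $n^3/\ell^2$ clauses into at most $B$ branches, each shorter than $s$ bits. Then for every $N\ge2$ with $N\log^2N\le\kappa n$, unsatisfiability of 3-CNF formulas with $N$ clauses has a nondeterministic circuit of size $(Dn^\ell)^{O(1)}$.

*Proof.* Take $\kappa\le2^{-13}\kappa_0^{-3}$. By (2), $\ell^3\le\kappa n^3$, so $n/\ell>20\kappa_0$. Let $r$ be the largest power of two with $\kappa_0\ell r\le n/4$. Then $r\ge4$ and $r>n/(8\kappa_0\ell)$. Hence $\ell T>2^{-9}\kappa_0^{-3}n^3/\ell^2$, and (2) implies (1).

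Put $g=\lfloor n/(4\kappa_0)\rfloor$. By Lemma 1, if $C$ has size at most $g$, then $F(C,A)$ has at most $n/2$ variables and at most $\ell r^3+n/2\le n^3/\ell^2$ clauses. So the given circuit can serve as $R$.

Let $\psi$ be a 3-CNF formula with $N$ clauses, on $\nu=3N$ variables. If $\nu\le d$, then $2^\nu\le M\le n^{3\ell}$, and trying all assignments gives the required circuit. Assume that $d<\nu$.

There are $2^{O(N\log N)}$ possible formulas $\psi$. By (H3) and a union bound, there is a list of $N^{O(1)}$ affine Toeplitz maps with this property: for every satisfiable $\psi$, some $f$ on the list makes
$$\Gamma_f(w)=\psi(w)\wedge[f(w)=0]$$
accept exactly one input. We build this list into our circuit. The circuit runs V($\Gamma_f$) for each $f$ on the list and accepts if all these runs accept.

By (H2), the lookup circuits in these runs have size $O(N\log^2N)$. This is at most $g$ if $\kappa$ is small enough, so Lemma 3 applies. If $\psi$ is unsatisfiable, every V($\Gamma_f$) has an accepting run. If $\psi$ is satisfiable, some V($\Gamma_f$) has none. The computation takes time polynomial in $D$, $M$ and $n$, which gives the size bound. □

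In the next theorem, all bounds refer to inputs with at most $n$ variables.

**Theorem 2.** (a) Assume NSH, and fix $0<\tau<1$ and $\delta>0$. No splitting procedure with running time $2^{O(n^{1-\delta})}$ always outputs $2^{O(n^\tau)}$ branches of $o(n^{3-2\tau})$ bits each.

(b) Assume NP ⊄ coNP/poly, and fix $0<\varepsilon<3$. No polynomial-time splitting procedure always outputs branches of $O(n^{3-\varepsilon})$ bits each, however many it outputs.

*Proof.* Suppose that such a procedure exists. Given a large $N$, put $n=\lceil N\log^2N/\kappa\rceil$. Convert the procedure into a circuit, with polynomial overhead.

(a) Take $\ell=\lceil n^\tau\rceil$. Then $B^{1/\ell}=O(1)$ and $s+\ell=o(n^3/\ell^2)$, so (2) holds. Theorem 1 gives nondeterministic circuits of size $2^{O(n^{1-\delta}+n^\tau\log n)}$. This is $2^{O(N^{1-\varepsilon})}$ for some $\varepsilon>0$, contrary to NSH.

(b) Here $B\le n^a$ for some constant $a>0$. Take $\ell=\lceil2a/\varepsilon\rceil$. The left side of (2) is $O(n^{3-\varepsilon/2})$, so (2) holds. Theorem 1 gives circuits of polynomial size, and hence NP ⊆ coNP/poly. □

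The same argument bounds branching numbers.

**Theorem 3.** Assume NSH. Fix $0<\tau<1$ and put $\mu=n^{3-2\tau}$. For every branching algorithm and infinitely many $n$, there is a (1, 2)-formula with at most $n$ variables and at most $\mu$ clauses whose tree has a node with $\Omega(\mu/\log n)$ clauses and branching number greater than $2^{(n/\mu)^{3/2}}$.

*Proof.* Let $\ell=\lceil n^\tau\rceil$, so that $\mu/4\le n^3/\ell^2\le\mu$ and $\ell/\mu\ge(n/\mu)^{3/2}$. Stop expanding the tree at nodes with at most $\kappa'\mu/\log n$ clauses, where $\kappa'>0$ is a small constant.

Suppose that for all large $n$ and all inputs as in the statement, every expanded node has branching number at most $2^{\ell/\mu}$. The tree then has at most $2^\ell$ leaves and depth at most $\mu$. It is built in time $2^\ell n^{O(1)}$, and its leaves form a splitting with branches of $O(\kappa'\mu)$ bits. For small $\kappa'$, (2) holds with $B=2^\ell$. Theorem 1 then contradicts NSH as in Theorem 2(a). □

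## 7 An Algorithm that Nearly Attains the Bound

The results of this section are unconditional. Write $k=n_2\ge2$ and fix a linear order on the labels. Two arcs are *parallel* if they have the same tail and the same head.

We only delete clauses, so true formulas remain true. Suppose that $F$ is false. Fix a witness $(P,P')$ of least total length and, subject to that, with the least sum of label ranks. Call a label *blocked* if its negation occurs on $P$ or $P'$. Both paths are simple, so fewer than $4k$ labels are blocked.

**Lemma 4.** Let $(u_i,v_i,\lambda_i)$, $i=1,2,\dots$, be the arcs of $P$ in order.

(a) No $\lambda_i$ is blocked.

(b) If $(u_i,v_j,\lambda)$ is an arc and $i<j$, then $\lambda$ is blocked.

(c) If $(u_i,v_i,\lambda)$ is an arc and $\lambda<\lambda_i$, then $\lambda$ is blocked.

The same holds for $P'$.

*Proof.* Part (a) follows from the definition of a witness. Using an arc with an unblocked label creates no complementary pair. In (b) such an arc would shorten $P$, and in (c) it would lower the sum of ranks. □

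Part (c) justifies a transformation rule, by the exchange argument also used in [6].

**Parallel clause rule.** If more than $4k$ clauses have the same two existential literals, keep only the $4k$ with the smallest labels.

The rule keeps $P$ and $P'$ and leaves at most $2k(k-1)\cdot4k<8k^3$ clauses. By Theorem 2(b), the exponent 3 is optimal for polynomial time unless NP ⊆ coNP/poly. From now on, $E$ denotes the set of arcs left by this rule.

Function Thin, shown in Figure 2, computes a small set of arcs containing $P$. It does not know $P$, but receives a few *hints* about it; later we try all possible hints. Its parameter $q$ is an integer with $1\le q\le k$.

Phases 2 and 3 keep a *pool* of undecided arcs, each of which may be moved to the output or deleted. A *fan* is the set of all pool arcs with a given tail and a given label.

Phase 3 also keeps a bipartite graph $G$, with the vertices of the implication graph on one side and the labels on the other. A label is *useless* if it is blocked. A vertex is *useless* if it is not the head of an arc of $P$ in the pool. To *discard* a node of $G$ is to remove its edges and to delete all pool arcs having it as head or label.

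---
**Function** Thin($E,q$)

**Phase 1.** $Q:=\emptyset$.
- **While** some arc of $P$ has at least $q$ parallel arcs with smaller labels outside $Q$, take such an arc as a hint and add these labels to $Q$.
- For each tail and head, put into $E_1$ the $q$ arcs with the smallest labels outside $Q$, or all such arcs if there are fewer.

**Phase 2.** Pool $:=E_1$; $E_2:=\emptyset$. **Repeat:**
- (1) Move every fan with at most $q$ arcs to $E_2$. **If** the pool has no arc of $P$, **then** end the phase.
- (2) Take the first arc $e$ of $P$ in the pool as a hint. Let $W$ be the set of heads of its fan. Move $e$ to $E_2$, and delete all pool arcs with head in $W$.

**Phase 3.** Pool $:=E_2$; $E_3:=\emptyset$; $G$ has no edges. **Repeat:**
- (1) For every tail with at most $q^2$ pool arcs, move these arcs to $E_3$. **If** the pool has no arc of $P$, **then return** $E_3$.
- (2) Take the first arc $e$ of $P$ in the pool as a hint, and move it to $E_3$. For each remaining pool arc with the same tail, join its head and its label in $G$. Delete every pool arc whose head and label are joined in $G$.
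- (3) **While** $G$ has a node of degree greater than $q$, let $x$ be the first one in a fixed order. **If** $x$ is useless, **then** discard $x$. Otherwise take this fact as a hint and discard all neighbours of $x$.
---

**Fig. 2.** Function Thin.

**Lemma 5.** Thin takes at most $26k/q$ hints and returns at most $2kq^2$ arcs, among them all arcs of $P$.

*Proof.* We consider the phases in turn.

*Phase 1.* By Lemma 4(c), all labels in $Q$ are blocked. Each hint adds at least $q$ labels, so there are at most $4k/q$ hints. At the end, each arc of $P$ has its label outside $Q$ and has fewer than $q$ parallel arcs with smaller labels outside $Q$. Hence $P\subseteq E_1$.

*Phase 2.* Any arc of $P$ in the pool other than $e$ comes after $e$. If its head were in $W$, the label of $e$ would be blocked by Lemma 4(b), contrary to Lemma 4(a). So no arc of $P$ is deleted, and $P\subseteq E_2$.

The sets $W$ are disjoint and have more than $q$ elements each, so there are at most $2k/q$ hints. A fan is emptied in the first step that moves one of its arcs. Therefore $E_2$ has at most $q$ arcs with a given tail and label. As a subset of $E_1$, it also has at most $q$ arcs with a given tail and head.

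*Phase 3.* The pool only shrinks, so a useless node stays useless. We claim that every edge of $G$ has a useless end. Suppose that step (2) joins $v$ and $\lambda$, and that $v$ is not useless. Then $v$ is the head of an arc of $P$ after $e$, so $\lambda$ is blocked by Lemma 4(b). This proves the claim.

It follows that only useless nodes are discarded. An arc of $P$ in the pool has neither a useless head nor a useless label, so it is never deleted. Hence $P\subseteq E_3$. Each tail contributes to $E_3$ in at most one step, after which it has no pool arcs. Hence $|E_3|\le2kq^2$.

A discarded node never gains another edge, so it is discarded only once. There are $2k$ vertices and fewer than $4k$ blocked labels, so there are at most $6k$ discards. The loop in step (3) thus has at most $6k$ iterations in total. Each of its hints discards more than $q$ nodes, so it takes at most $6k/q$ hints.

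Before step (2), all degrees in $G$ are at most $q$. By the two properties of $E_2$, step (2) raises each degree by at most $q$. Each discard therefore removes at most $2q$ edges. At most $2kq$ edges remain at the end, so at most $6k\cdot2q+2kq=14kq$ edges are ever created.

Each execution of step (2) creates at least $q^2$ edges. Indeed, at least $q^2$ other pool arcs share the tail of $e$. Their head–label pairs are distinct, and none is already joined in $G$, because such arcs have been deleted. So step (2) takes at most $14k/q$ hints.

The total number of hints is at most $(4+2+6+14)k/q$. □

**Theorem 4.** Given a (1, 2)-formula $F$ and an integer $t$ with $1\le t\le n_2$, one can compute in time $n_2^{O(t)}+m^{O(1)}$ a list of $n_2^{O(t)}$ subformulas, each with at most $16n_2^3/t^2$ clauses, such that $F$ is true if and only if all of them are true.

*Proof.* Apply the parallel clause rule, so that $|E|<16k^3$. Put $q=\lceil k/t\rceil\le2k/t$.

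The hints of a run form four lists. Three are lists of arcs, one for each phase. The fourth contains the numbers, each at most $6k$, of the iterations of step (3) that take a hint. These lists determine the run, because the loop of a phase ends when it would need an arc and its list is exhausted. By Lemma 5 their total length is at most $26t$, so there are $k^{O(t)}$ possibilities.

Simulate each possibility in time polynomial in $k$. Abandon it if a hint cannot be carried out or if it returns more than $2kq^2$ arcs. For each pair of remaining results, output the clauses that have an arc in either result. Such a subformula has at most $4kq^2\le16k^3/t^2$ clauses.

If $F$ is true, all outputs are true. If $F$ is false, Lemma 5 applies to both $P$ and $P'$. Some output then contains the witness and is false. □

Taking $t=\min(n_2,\lceil n^\tau/\log n\rceil)$ gives, in time $2^{O(n^\tau)}$, a splitting into $2^{O(n^\tau)}$ subformulas with $O(n^{3-2\tau}\log^2n)$ clauses each. Under NSH, Theorem 2(a) shows that this cannot be improved to $o(n^{3-2\tau}/\log n)$ clauses.

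Theorem 3 is matched in the same way. If $32n_2\le m\le32n_2^3$, then $t=\lceil(32n_2^3/m)^{1/2}\rceil$ removes at least half of the clauses in every branch. This step takes polynomial time per branch and has branching number
$$2^{O((n_2/m)^{3/2}\log n_2)}.$$
For larger $m$, the parallel clause rule removes half of the clauses without branching.

## 8 Conclusion

We have determined the trade-off between branching and clause reduction for (1, 2)-QSAT, under NSH and up to logarithmic factors. For fixed $0<\tau<1$, using $2^{O(n^\tau)}$ branches and as much time, one can reach $n^{3-2\tau+o(1)}$ clauses. Under NSH, no deterministic rules achieve a smaller exponent with these resources.

The upper and lower bounds differ by a factor $\log^3n$. The lower bound covers splittings in which all branches must be true, as in Yin's algorithm. We leave open whether it extends to other ways of combining the answers of the branches.
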